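# Curvature Characterization of Stochastic Viability of Arbitrary Closed Sets under Continuous Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aubin and Doss characterized the stochastic viability of a closed set $K\subset\mathbf R^m$ by an inequality between the drift and the contingent curvature of $K$. They assumed that $K$ is "curvaceous" and that the diffusion has three bounded derivatives. Later versions of this criterion still differentiate the diffusion or its covariance.

We prove a curvature criterion for every closed set and for coefficients that are only continuous with linear growth. The curvature is computed from the derivative of the projector onto $K$, and it suffices to test almost every normal. The criterion extends to upper semicontinuous convex-valued control systems. For equations, we also give a version valid at every proximal normal.

We then determine how far the original contingent curvature can be used. It gives a correct almost everywhere criterion when the covariance is locally Lipschitz, and this fails for every weaker concave modulus of continuity. For Lipschitz diffusions, the criterion imposed at every proximal normal is correct for one driving Brownian motion but not for two. Its variant with the lower contingent curvature is correct for two but not for three.

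**Keywords:** stochastic viability, contingent curvature, metric projection, proximal normal, stochastic differential inclusion.

Set $X:=\mathbf R^m$ and $Y:=\mathbf R^n$, and let $W$ be a $Y$-valued Brownian motion. Throughout, $K\subset X$ is nonempty and closed, and $\gamma:K\to X$ and $\sigma:K\to\mathcal L(Y,X)$ are continuous with linear growth. The columns of $\sigma$ are denoted by $\sigma^i$. We call $K$ *viable* under
$$d\xi=\gamma(\xi)\,dt+\sigma(\xi)\,dW\tag{1}$$
if from each point of $K$ there starts a weak solution that stays in $K$. When the coefficients are defined on $X$ and uniqueness in law holds, this means that all solutions starting in $K$ stay there.

Theorem 3.1 of [5, Aubin & Doss] asserts that viability is equivalent to
$$\sigma(x)^*p=0,\qquad \langle p,\gamma(x)\rangle+\frac12\sum_{i=1}^n \mathrm{Curv}_K(x,p)(\sigma^i(x),\sigma^i(x))\le0\tag{2}$$
for all $x\in K$ and all normals $p$ at $x$. Here $\mathrm{Curv}_K$ is built from the contingent derivative of the normal cone. The set must be curvaceous, which means that this derivative has nonempty values in the tangent directions. The drift must be bounded and Lipschitz, and $\sigma$ must have three bounded derivatives. Yet no derivative of $\sigma$ occurs in (2). Smoothness enters because the proof passes through the Stratonovich drift and the associated deterministic control system.

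The equivalence with that control system was obtained for $\sigma\in C^{1,1}$ in [9, Da Prato & Frankowska]; see also [8, Buckdahn, Quincampoix, Rainer & Teichmann]. A first-order criterion for covariances $\sigma\sigma^*$ with a $C^{1,1}_{\rm loc}$ extension is proved in [1, Abi Jaber, Bouchard & Illand]. The recent paper [2, Abi Jaber & Tappe] treats Hilbert spaces when the covariance or the diffusion is $C^2$, and restates its conditions with the contingent curvature.

The known criteria for general sets that avoid such derivatives are of another kind. One uses stochastic tangent sets ([4, Aubin & Da Prato]). Another uses the second-order normal cone ([6, Bardi & Goatin], [7, Bardi & Jensen]) or, equivalently, the positive maximum principle, which applies to continuous coefficients by Theorem 4.5.4 of [10, Ethier & Kurtz]. It requires testing every quadric that touches $K$, at every point, however singular.

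We shall show that a curvature inequality characterizes viability with no smoothness of either the set or the coefficients. Almost every $z\in X$ has a unique nearest point $x\in K$, and the projector has a derivative $P$ at $z$. Let $P^+$ be its pseudoinverse. We prove that $K$ is viable under (1) if and only if, for almost every $z\notin K$,
$$\operatorname{Im}\sigma(x)\subset\operatorname{Im}P,\qquad \langle z-x,\gamma(x)\rangle+\frac12\operatorname{tr}\big(\sigma(x)\sigma(x)^*(P^+-I)\big)\le0 .$$
The quadratic form $P^+-I$ on $\operatorname{Im}P$ is, up to the factor $|z-x|$, the second fundamental form of a closed set studied in [12, Hug, Last & Weil] and [15, Santilli]. For semialgebraic and subanalytic sets, the criterion reduces to classical conditions on the smooth strata. We do not extend the two conditions of [5] that involve the Stratonovich drift, which is undefined at this level of regularity.

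This curvature can differ from the contingent curvature, because the latter also detects other sheets of $K$ accumulating at $x$. We shall prove that, for viable sets, the two agree almost everywhere along the noise when the covariance is locally Lipschitz, and that this threshold is exact. We also settle, in terms of $n$, whether (2) can be required at every proximal normal when $\sigma$ is Lipschitz.

Several tools are borrowed. The passage from almost every normal to the maximum principle adapts the lemma of [13, Jensen]; compare the almost everywhere theorem for semiconvex functions in [11, Harvey & Lawson]. An implication in the opposite direction, from a maximum principle to an almost everywhere curvature bound, is proved for varieties of bounded mean curvature in [16, Santilli]. Our construction of solutions follows the Hahn–Banach method of [10], and Brownian rescaling is used to obtain necessary conditions in [8].

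**Outline —** Section 1 defines the curvatures and computes one of them from the projector. Section 2 proves the almost everywhere criterion for control systems. Section 3 contains the main theorem for equation (1) and its application to stratified sets. Section 4 treats the contingent curvature under Lipschitz assumptions, and Section 5 shows that those results are sharp.

## 1 Curvatures of a Closed Set

### 1.1 Normal Cones and Contingent Curvature

Let $\Pi_K(z)$ be the set of points of $K$ nearest to $z$. The *normal cone* $N_K(x)$ consists of the $p$ such that $\langle p,y-x\rangle\le o(|y-x|)$ as $y\to x$ in $K$. The convex cone $N^P_K(x)$ of *proximal normals* consists of the $p$ such that, for some $c\ge 0$,
$$\forall\,y\in K,\quad\langle p,y-x\rangle\le\frac c2|y-x|^2.\tag{3}$$
With $c=1$, this says that $x\in\Pi_K(x+p)$. The graph of $N_K^P$ is dense in that of $N_K$ (Exercise 6.18 of [14, Rockafellar & Wets]).

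If $(x,p)$ and $(x',p')$ satisfy (3) with $c=1/2$, adding the two inequalities gives $\langle p-p',x-x'\rangle\ge-\frac12|x-x'|^2$. Hence
$$|x-x'|\le2\,|(x+p)-(x'+p')|.\tag{4}$$

For $p\in N_K(x)$, we write $q\in DN_K(x,p)(u)$ if there are $h_k\to0+$, $u_k\to u$ and $q_k\to q$ with $x+h_ku_k\in K$ and $p+h_kq_k\in N_K(x+h_ku_k)$. When this set is nonempty, we put
$$\mathrm{Curv}^\sharp_K(x,p)(u):=\sup_{q\in DN_K(x,p)(u)}\langle q,u\rangle,\qquad \mathrm{Curv}^\flat_K(x,p)(u):=\inf_{q\in DN_K(x,p)(u)}\langle q,u\rangle .$$
The first is the contingent curvature $\mathrm{Curv}_K(x,p)(u,u)$ of [5]. We call the second the *lower contingent curvature*.

### 1.2 Proximal Curvature

**Definition 1.1** *For $p\in N_K^P(x)$ and $h>0$, set $\kappa_h(u):=-2\langle p,u\rangle/h$ if $x+hu\in K$, and $\kappa_h(u):=+\infty$ otherwise. The* proximal curvature *of $K$ at $(x,p)$ is*
$$\kappa_K(x,p)(u):=\liminf_{h\to0+,\;u'\to u}\kappa_h(u').$$

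This is the second subderivative of the indicator of $K$ (Chapter 13 of [14]). It is lower semicontinuous in $u$, and it is finite only if $\langle p,u\rangle=0$. By (3), $\kappa_h(u)\ge-c|u|^2$. If a $C^2$ function $\varphi$ attains its maximum over $K$ at $x$, Taylor's formula gives
$$\kappa_K(x,\varphi'(x))(u)\ge\varphi''(x)(u,u).\tag{5}$$

### 1.3 Derivative of the Projector

We call $z\in X$ *regular* if $\Pi_K(z)$ is a single point $x$ and there is a symmetric matrix $P\ge0$ such that
$$\sup_{y\in\Pi_K(z+w)}|y-x-Pw|=o(|w|).$$
At a regular point $z$, the letters $x$, $P$ and $p:=z-x$ always have this meaning.

Almost every point is regular ([3, Asplund]). Indeed, the function
$$\psi(z):=\max_{y\in K}\big(\langle z,y\rangle-\tfrac12|y|^2\big)$$
is finite and convex, and the set of maximizers is $\Pi_K(z)\subset\partial\psi(z)$. So Alexandrov's theorem applies (Theorems 13.2 and 13.51 of [14]).

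**Proposition 1.2** *At a regular point $z$,*
$$\kappa_K(x,p)(u)=\begin{cases}\langle(P^+-I)u,u\rangle&\text{if }u\in\operatorname{Im}P,\\+\infty&\text{otherwise.}\end{cases}$$
*Moreover, if $h_k\to0+$, $w_k\to w$ and $x+h_ku_k\in\Pi_K(z+h_kw_k)$, then $u_k\to Pw$ and $\kappa_{h_k}(u_k)\to\kappa_K(x,p)(Pw)$.*

**Proof —** Integrating subgradients along segments gives
$$\psi(z+w)=\psi(z)+\langle x,w\rangle+\tfrac12\langle Pw,w\rangle+o(|w|^2).$$
For $y=x+hu\in K$, we have
$$\langle z+hw,y\rangle-\tfrac12|y|^2=\psi(z)+h\langle x,w\rangle+\tfrac{h^2}2\big(2\langle w,u\rangle-|u|^2-\kappa_h(u)\big).$$
The left side is at most $\psi(z+hw)$. Hence, uniformly for bounded $w$,
$$\kappa_h(u)\ge2\langle w,u\rangle-\langle Pw,w\rangle-|u|^2+o(1),$$
with equality when $y\in\Pi_K(z+hw)$. Passing to the limit and maximizing over $w$ gives the lower bound for $\kappa_K(x,p)$. The case of equality gives the upper bound and the last assertion. □

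## 2 Viability under Control Systems

Let $\mathbf S_+$ be the cone of nonnegative symmetric $m\times m$ matrices. We describe a control system by the set $F(x)\subset X\times\mathbf S_+$ of drift–covariance pairs available at $x\in K$.

We say that $K$ is *viable under $F$* if, for each $x\in K$, some filtered probability space carries a continuous adapted $K$-valued process $\xi$ with $\xi_0=x$, and a progressive process $(b_t,a_t)$, such that:

- $(b_t,a_t)\in F(\xi_t)$ for almost every $(t,\omega)$;
- $\xi_t-x-\int_0^tb_s\,ds$ is a local martingale with quadratic variation $\int_0^ta_s\,ds$.

For $F=\{(\gamma,\sigma\sigma^*)\}$, this is viability under (1), by the representation theorem for continuous local martingales.

We write $L^{b,a}\varphi(x):=\langle\varphi'(x),b\rangle+\frac12\operatorname{tr}(a\varphi''(x))$ and $\mathcal D:=\mathbf R+C_c^\infty(X)$.

**Theorem 2.1** *Assume that $F$ has a closed graph and nonempty convex values, and that $|b|^2+|a|\le C(1+|x|^2)$ for $(b,a)\in F(x)$. Consider, at a regular point $z$, the condition*
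$$\exists\,(b,a)\in F(x):\quad\operatorname{Im}a\subset\operatorname{Im}P,\qquad\langle p,b\rangle+\tfrac12\operatorname{tr}\big(a(P^+-I)\big)\le0.\tag{6}$$
*If $K$ is viable under $F$, then (6) holds at every regular point. Conversely, if (6) holds at almost every point of $U\setminus K$ for some open set $U\supset K$, then $K$ is viable under $F$.*

**Proof —** Suppose that $K$ is viable and $z$ is regular. Set $Q_\varepsilon:=(P+\varepsilon I)^{-1}-I$. By Proposition 1.2, $\langle Q_\varepsilon u,u\rangle<\kappa_K(x,p)(u)$ for $u\ne0$. Therefore
$$\varphi(y):=\langle p,y-x\rangle+\tfrac12\langle Q_\varepsilon(y-x),y-x\rangle$$
has a local maximum on $K$ at $x$. Otherwise there would be points $x+h_ku_k\in K$ where $\varphi>0$, with $h_k\to0+$ and $|u_k|=1$. A cluster point of $(u_k)$ would violate the strict inequality.

If $L^{b,a}\varphi(x)>0$ for all $(b,a)\in F(x)$, then the same holds at all nearby points of $K$, by upper semicontinuity. Itô's formula for a viable solution starting at $x$, stopped on leaving a small ball, then contradicts the local maximality. So the compact sets
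$$\{(b,a)\in F(x):\ \langle p,b\rangle+\tfrac12\operatorname{tr}(aQ_\varepsilon)\le0\}$$
are nonempty. They decrease as $\varepsilon\downarrow0$, and any point of their intersection satisfies (6).

The converse follows from the next two lemmas.

**Lemma 2.2** *If (6) holds almost everywhere in $U\setminus K$, then*
$$\varphi\in\mathcal D,\ \ x_0\in K,\ \ \varphi(x_0)=\max_K\varphi\quad\Longrightarrow\quad\min_{(b,a)\in F(x_0)}L^{b,a}\varphi(x_0)\le0.\tag{7}$$

**Proof —** At a regular Lebesgue density point of $K$ we have $p=0$ and $P=I$, so (6) is automatic there. Thus (6) holds almost everywhere in $U$.

Let $\theta(y):=|y|^4/(1+|y|^2)$, which has a bounded Hessian. Put $\phi:=\lambda(\varphi-\theta(\cdot-x_0))$, with $\lambda>0$ so small that $\|\phi''\|\le1/2$ on $X$ and $x_0+\phi'(x_0)\in U$. For $v\in X$, choose a maximizer $x_v$ of $\phi+\langle v,\cdot\rangle$ over $K$, and set
$$p_v:=\phi'(x_v)+v,\qquad z_v:=x_v+p_v.$$
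Since $\phi$ tends quadratically to $-\infty$ and $x_0$ is its only maximizer on $K$, the point $x_v$ exists and tends to $x_0$ as $v\to0$.

By Taylor's formula, $(x_v,p_v)$ satisfies (3) with $c=1/2$. Hence $x_v\in\Pi_K(z_v)$. Since $v=z_v-x_v-\phi'(x_v)$, inequality (4) gives
$$|v-v'|\le4\,|z_v-z_{v'}|.$$
So for each $\delta>0$ the set $\{z_v:|v|<\delta\}$ has a ball as a Lipschitz image, and it cannot be a null set.

We may therefore choose $v\to0$ along a sequence for which $z_v$ is regular and satisfies (6), say with $(b_v,a_v)\in F(x_v)$. Proposition 1.2 and (5) yield
$$\langle p_v,b_v\rangle+\tfrac12\operatorname{tr}\big(a_v\phi''(x_v)\big)\le0.$$
A cluster point $(b,a)$ of $(b_v,a_v)$ belongs to $F(x_0)$ and satisfies $\lambda L^{b,a}\varphi(x_0)\le0$. □

**Lemma 2.3** *Property (7) implies that $K$ is viable under $F$.*

**Proof —** We may assume that $F$ is bounded. Indeed, dividing $F(x)$ by $1+|x|^2$ preserves (7). A time change turns a solution of the new system into a solution of the old one, and linear growth excludes explosion.

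*One step.* Let $\Gamma$ be the graph of $F$ and $\widehat\Gamma$ its one-point compactification. Fix $h\in(0,1]$. For $\varphi\in\mathcal D$, the function
$$A\varphi(y,b,a):=\varphi(y)-hL^{b,a}\varphi(y)$$
extends continuously to $\widehat\Gamma$, with the same value at infinity as $\varphi$. The maximum of $\varphi$ over $K\cup\{\infty\}$ is attained, so (7) gives $\varphi(x)\le\max_{\widehat\Gamma}A\varphi$ for every $x\in K$. By the Hahn–Banach and Riesz theorems, there is a probability measure $\mu_x$ on $\widehat\Gamma$ such that
$$\forall\,\varphi\in\mathcal D,\quad\int A\varphi\,d\mu_x=\varphi(x).\tag{8}$$
The pairs $(x,\mu_x)$ satisfying (8) form a closed set, so $\mu_x$ can be chosen Borel in $x$. Applying (8) to cutoff functions $\zeta(\cdot/R)$ and letting $R\to\infty$ shows that $\mu_x(\Gamma)=1$.

*Moments.* Take $\varphi(y):=\chi(|y-x|^4)$, where $\chi$ is smooth, concave, equal to the identity near $0$, and eventually constant. Since $0\le\chi'\le1$ and $s\chi'(s)\le\chi(s)$, we have $L^{b,a}\varphi\le C(\varphi^{3/4}+\varphi^{1/2})$, with $C$ independent of $\chi$ and $x$. By (8), the number $J:=\int\varphi\,d\mu_x$ satisfies $J\le Ch(J^{3/4}+J^{1/2})$. Letting $\chi$ increase to the identity, we obtain
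$$\int|y-x|^4\,d\mu_x\le C'h^2.$$
So (8) extends to quadratic polynomials by dominated convergence. With $(\bar b,\bar a)(x):=\int(b,a)\,d\mu_x$, it gives
$$\int(y-x)\,d\mu_x=h\bar b(x),\qquad\int(y-x)(y-x)^*d\mu_x=h\bar a(x)+O(h^{3/2}).$$
By Markov's inequality, $(\bar b,\bar a)(x)$ lies within $O(h)$ of the convex hull of $F(K\cap B(x,h^{1/4}))$. All these estimates are uniform in $x$.

*Passage to the limit.* Run the $K$-valued Markov chain whose kernel is the first marginal of $\mu_x$, with time step $h$, from a given initial point. Let $\xi^h$ be its linear interpolation. Let $B^h$ and $V^h$ be the time integrals of $\bar b$ and $\bar a$ along the chain. These integrals are uniformly Lipschitz, and Burkholder's inequality gives $\mathbf E|\xi^h_t-\xi^h_s|^4\le C|t-s|^2$ for $|t-s|\le1$.

The triples $(\xi^h,B^h,V^h)$ are therefore tight. By Skorokhod's theorem, we may assume that a sequence of them, with $h\to0$, converges almost surely and locally uniformly to some $(\xi,B,V)$. The process $\xi$ stays in $K$. By the moment estimates, $M:=\xi-\xi_0-B$ and $MM^*-V$ are martingales in the filtration of $(\xi,B,V)$.

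Fix a sample path, $t>0$ and $\varepsilon>0$. For small $h$ and times near $t$, the derivative of $(B^h,V^h)$ lies in the closed $\varepsilon$-neighborhood of $F(\xi_t)$. This neighborhood is convex, so it contains the difference quotients of $(B,V)$ near $t$. Thus the left derivative of $(B,V)$ belongs to $F(\xi_t)$ whenever it exists. This proves the lemma and Theorem 2.1. □

## 3 Stochastic Differential Equations

### 3.1 The Characterization Theorem

**Theorem 3.1** *Let $K$ be any nonempty closed set, and let $\gamma$ and $\sigma$ be continuous on $K$ with linear growth. Let $Z$ be a standard Gaussian vector in $Y$. The following conditions are equivalent:*

1. *$K$ is viable under (1).*

2. *For every $x\in K$ and every $p\in N^P_K(x)$,*
$$\sigma(x)^*p=0,\qquad\langle p,\gamma(x)\rangle+\tfrac12\,\mathbf E\,\kappa_K(x,p)(\sigma(x)Z)\le0.$$

3. *At every regular point $z$,*
$$\langle p,\gamma(x)\rangle+\frac12\sum_{i=1}^n\kappa_K(x,p)(\sigma^i(x))\le0.\tag{9}$$

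4. *Inequality (9) holds at almost every $z\notin K$ in some neighborhood of $K$.*

**Proof —** By Proposition 1.2, inequality (9) is condition (6) for $F=\{(\gamma,\sigma\sigma^*)\}$. So 1, 3 and 4 are equivalent by Theorem 2.1.

At a regular point, $\kappa_K(x,p)$ is quadratic on a subspace and infinite elsewhere. Its Gaussian mean thus equals the sum in (9), and 2 implies 3.

Finally, 1 implies the inequality in 2 by the next lemma, applied with $u_k=0$ and $t=1$. That inequality forces $\kappa_K(x,p)(\sigma(x)Z)$ to be almost surely finite, whence $\sigma(x)^*p=0$.

**Lemma 3.2** *Let $K$ be viable under (1), and let $p\in N_K^P(x)$ and $h_k\to0+$. Set*
$$\kappa_*(w):=\liminf_{k\to\infty,\;w'\to w}\kappa_{h_k}(w')\ \ge\ \kappa_K(x,p)(w).$$
*If $u_k\to u$ and $\kappa_{h_k}(u_k)\to\ell<+\infty$, then for every $t>0$,*
$$\mathbf E\,\kappa_*(u+\sigma(x)W_t)\le\ell-2t\langle p,\gamma(x)\rangle.$$

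**Proof —** Let $\xi^k$ be a viable solution starting at $x+h_ku_k$, driven by $W^k$. Put $U_k:=(\xi^k_{th_k^2}-x)/h_k$. Continuity of the coefficients and the usual moment bounds show that
$$\mathbf E\,\big|U_k-u-h_k^{-1}\sigma(x)W^k_{th_k^2}\big|^2\to0.$$
So $U_k$ converges in law to $u+\sigma(x)W_t$, and the second moments converge. Since $\xi^k$ stays in $K$,
$$\mathbf E\,\kappa_{h_k}(U_k)=\kappa_{h_k}(u_k)-\frac2{h_k^2}\,\mathbf E\int_0^{th_k^2}\langle p,\gamma(\xi^k_s)\rangle\,ds\ \longrightarrow\ \ell-2t\langle p,\gamma(x)\rangle.$$
We conclude by Skorokhod's theorem and Fatou's lemma, applied to the nonnegative variables $\kappa_{h_k}(U_k)+c|U_k|^2$. □

**Remark: Normals and Boundary Points —** Almost every normal cannot be replaced by almost every boundary point. Let $K\subset\mathbf R^2$ be the epigraph of a primitive $f$ of the Cantor function, the latter being extended by constants. Take $\gamma=0$ and $\sigma(s,y)=(1,f'(s))$. Near almost every boundary point, for arc length, $K$ is a half-plane and (9) holds. But a viable solution starting at $(0,f(0))$ would give $\mathbf Ef(W_t)\le f(0)$. This is false, because $f$ is convex and not affine.

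### 3.2 Stratified Sets

Suppose that $K$ is a countable union of embedded $C^2$ submanifolds $M_j$, of any dimensions. Every closed semialgebraic or subanalytic set has this form. No compatibility between the $M_j$ is required.

Let $\mathrm{II}_x$ denote the vector-valued second fundamental form of $M_j$ at $x$. We call $x\in M_j$ *full* if $N_K^P(x)$ spans the normal space $(T_xM_j)^\perp$.

**Corollary 3.3** *Under the assumptions of Theorem 3.1, such a set $K$ is viable under (1) if and only if, for every $j$ and almost every full point $x\in M_j$ (for the volume measure of $M_j$),*
$$\operatorname{Im}\sigma(x)\subset T_xM_j,\qquad\Big\langle p,\ \gamma(x)-\frac12\sum_{i=1}^n\mathrm{II}_x(\sigma^i(x),\sigma^i(x))\Big\rangle\le0\tag{10}$$
*for all $p\in N_K^P(x)$.*

**Proof —** Fix $M=M_j$. Its normal bundle $NM$ is an $m$-dimensional $C^1$ manifold, and $e(x,p):=x+p$ maps null subsets of $NM$ to null subsets of $X$. If $p\in N^P_K(x)$ and $x+h_ku_k\in M$, with $h_k\to0+$ and $u_k\to u$, then
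$$u\in T_xM,\qquad\kappa_{h_k}(u_k)\to-\langle p,\mathrm{II}_x(u,u)\rangle.\tag{11}$$
In particular, $\kappa_K(x,p)(u)\le-\langle p,\mathrm{II}_x(u,u)\rangle$ for all $u\in T_xM$.

Assume the stated condition. If $x$ is not full, then $N_K^P(x)$ is null in the normal space. By Fubini's theorem, the pairs $(x,p)\in NM$ with $p\in N^P_K(x)$ at which (10) fails form a null set. Its image under $e$ is null. Taking the union over $j$, we see that (9) holds almost everywhere, so $K$ is viable.

Conversely, let $K$ be viable. Let $z$ be a regular point of the $\sigma$-compact set $E:=\{z:\Pi_K(z)\cap M\ne\emptyset\}$ at which $E$ has density one. Every $w$ is a limit of vectors $w_k$ with $z+h_kw_k\in E$ and $h_k\to0+$. Proposition 1.2 and (11) give
$$Pw\in T_xM,\qquad \kappa_K(x,p)(Pw)=-\langle p,\mathrm{II}_x(Pw,Pw)\rangle.$$
Hence (9) implies (10) at $(x,z-x)$, for almost every $z\in E$.

By (4), $e$ has a Lipschitz inverse on the set of pairs in $NM$ satisfying (3) with $c=1/2$. So (10) holds at almost every such pair. By homogeneity in $p$, it holds at almost every $(x,p)\in NM$ with $p\in N_K^P(x)$. At a full point, $N_K^P(x)$ is convex with nonempty interior in the normal space. Fubini's theorem and continuity in $p$ complete the proof. □

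## 4 Contingent Curvature under Lipschitz Assumptions

We now return to the curvature of [5]. Consider the tangency condition
$$\forall\,x\in K,\ \forall\,p\in N_K^P(x),\quad\sigma(x)^*p=0,\tag{T}$$
which extends by density to all $p\in N_K(x)$, and the two inequalities
$$\langle p,\gamma(x)\rangle+\frac12\sum_{i=1}^n\mathrm{Curv}_K^\sharp(x,p)(\sigma^i(x))\le0,\tag{12}$$
$$\langle p,\gamma(x)\rangle+\frac12\sum_{i=1}^n\mathrm{Curv}_K^\flat(x,p)(\sigma^i(x))\le0.\tag{13}$$
The assumptions of Theorem 3.1 remain in force.

### 4.1 Almost Every Normal

**Theorem 4.1** *Assume that $a:=\sigma\sigma^*$ is locally Lipschitz on $K$. If (T) holds, then at every regular point and for every $u\in\operatorname{Im}\sigma(x)$, the set $DN_K(x,p)(u)$ is nonempty and*
$$\mathrm{Curv}_K^\flat(x,p)(u)=\mathrm{Curv}^\sharp_K(x,p)(u)=\kappa_K(x,p)(u).$$
*Consequently, $K$ is viable under (1) if and only if (T) holds and (12), or equivalently (13), holds at $(x,z-x)$ for almost every $z\notin K$.*

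**Proof —** Let $z$ be regular, $w\in X$ and $x_h\in\Pi_K(z+hw)$. Then $x_h=x+hPw+o(h)$, and
$$p_h:=z+hw-x_h=p+h(w-Pw)+o(h)$$
is a proximal normal at $x_h$. Thus $w-Pw\in DN_K(x,p)(Pw)$. Since $a(x_h)p_h=0$,
$$\lim_{h\to0+}\frac{a(x_h)p}{h}=-a(x)(w-Pw).\tag{14}$$
If $Pw=0$, the left side vanishes, because $a$ is locally Lipschitz and $a(x)p=0$. So $\ker P\subset\ker a(x)$, that is,
$$\operatorname{Im}\sigma(x)=\operatorname{Im}a(x)\subset\operatorname{Im}P.$$

Let $u=Pw\in\operatorname{Im}a(x)$, and let $q\in DN_K(x,p)(u)$ be obtained from sequences $h_k,u_k,q_k$. By (T), $a(x+h_ku_k)p/h_k\to-a(x)q$. Since $x+h_ku_k-x_{h_k}=o(h_k)$, comparison with (14) gives $a(x)q=a(x)(w-u)$. As $u\in\operatorname{Im}a(x)$, we conclude that
$$\langle q,u\rangle=\langle w-u,u\rangle=\kappa_K(x,p)(u).$$
The last assertion follows from Theorem 3.1. □

### 4.2 Every Proximal Normal

**Theorem 4.2** *Assume that $\sigma$ is Lipschitz on $K$.*

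1. *If (T) holds, then $DN_K(x,p)(\sigma(x)v)\neq\emptyset$ for all $x\in K$, $p\in N_K(x)$ and $v\in Y$.*

2. *If $n=1$, then $K$ is viable if and only if (T) holds and (12) holds for all $x\in K$ and $p\in N^P_K(x)$.*

3. *If $n=2$, then $K$ is viable if and only if (T) holds and (13) holds for all $x\in K$ and $p\in N^P_K(x)$.*

**Proof —** Sufficiency in 2 and 3 follows from Theorem 4.1, and viability implies (T). So we assume (T), and we extend $\sigma$ to a Lipschitz map on $X$.

Let $\Phi^v_h$ be the flow of the vector field $\sigma(\cdot)v$. By the deterministic invariance theorem (Corollary 2.2 of [5]), $\Phi^v_h(K)=K$ for all real $h$. For fixed $x$ and $v$, Gronwall's lemma gives $\Phi_h^v(x)=x+h\sigma(x)v+O(h^2)$ and
$$|\Phi^v_{\pm h}(y')-\Phi^v_{\pm h}(y)-(y'-y)|\le\eta_h|y'-y|,\qquad\eta_h=O(h).\tag{15}$$
For $p\in N_K(x)$, define $\Theta_h:Y\to Y$ by
$$\Theta_h(v):=-\frac1h\,\sigma(x+h\sigma(x)v)^*p.$$
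These maps vanish at $0$ and are Lipschitz uniformly in $h$. They satisfy $\Theta_h(sv)=s\Theta_{sh}(v)$ for $s>0$.

Statement 1 is part of the following lemma, which extends the computation in Lemma 3.2 of [5] to Lipschitz diffusions.

**Lemma 4.3** *Let $\sigma$ be Lipschitz and satisfy (T). Let $p\in N_K(x)$ and $u=\sigma(x)v$. Then $\{\langle q,u\rangle:q\in DN_K(x,p)(u)\}$ is the nonempty set of cluster values of $\langle\Theta_h(v),v\rangle$ as $h\to0+$.*

**Proof —** If $q\in DN_K(x,p)(u)$ is obtained along $h_k$, then $\sigma(x+h_ku_k)^*(p+h_kq_k)=0$. Dividing by $h_k$ gives $\Theta_{h_k}(v)\to\sigma(x)^*q$, so that $\langle\Theta_{h_k}(v),v\rangle\to\langle q,u\rangle$.

It remains to show that every sequence $h_k\to0+$ has a subsequence along which some $q$ is obtained. For this it suffices to find, for each small $h$, a normal $p+O(h)$ at a point $x+hu+O(h^2)$ of $K$.

Put $y:=\Phi_h^v(x)$. Applying (15) to $\Phi^v_{-h}$ and using $p\in N_K(x)$, we get
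$$\langle p,y'-y\rangle\le(\eta_h|p|+o(1))\,|y'-y|\qquad\text{as }y'\to y\text{ in }K.$$
Take $y_t\in\Pi_K(y+tp)$. Then $|y_t-y|^2\le2t\langle p,y_t-y\rangle$, so $|y_t-y|/t\le2\eta_h|p|+o(1)$ as $t\to0+$. The vector $p-(y_t-y)/t$ is normal to $K$ at $y_t$. For $t$ small enough it has the required properties. □

*End of the proof of Theorem 4.2.* Let $K$ be viable and $p\in N_K^P(x)$, and put $\beta:=-\langle p,\gamma(x)\rangle$. Every sequence tending to $0+$ has a subsequence $h_k$ along which $\Theta_{h_k}$ converges locally uniformly to a Lipschitz map $\Theta$. Set
$$G(v):=2\int_0^1\langle\Theta(sv),v\rangle\,ds.$$
This function is locally Lipschitz, and $|G(v)|\le C|v|^2$. We claim that
$$\Delta G\le4\beta\quad\text{in the sense of distributions.}\tag{16}$$

Let $u_k:=(\Phi^v_{h_k}(x)-x)/h_k$. Integrating along the flow gives
$$\kappa_{h_k}(u_k)=2\int_0^1\langle\Theta_{h_k}(sv),v\rangle\,ds+O(h_k)\ \longrightarrow\ G(v).$$
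Now let $y_k=x+h_ku_k'\in K$ with $u'_k\to\sigma(x)v$, possibly along a subsequence. The points $x_k:=\Phi^v_{-h_k}(y_k)$ belong to $K$, and $x_k-x=o(h_k)$. By (15) and (3),
$$\langle p,y_k-\Phi^v_{h_k}(x)\rangle\le\tfrac c2|x_k-x|^2+\eta_{h_k}|p|\,|x_k-x|=o(h_k^2).$$
Hence $\kappa_{h_k}(u_k')\ge\kappa_{h_k}(u_k)-o(1)$, and so $\kappa_*(\sigma(x)v)=G(v)$. Lemma 3.2 now reads $\mathbf E\,G(v+W_t)\le G(v)+2\beta t$ for all $v$ and $t$. This proves (16).

*The case $n=1$.* Here $G'=2\Theta$ and $\Theta(0)=0$, so (16) gives $\Theta(1)\le2\beta$. Thus every cluster value of $\Theta_h(1)$ is at most $2\beta$. By Lemma 4.3, this is (12).

*The case $n=2$.* Put $\ell_i:=\mathrm{Curv}^\flat_K(x,p)(\sigma^i(x))$, and suppose that $\eta:=2(\ell_1+\ell_2)-4\beta>0$. By Lemma 4.3 and the scaling of $\Theta_h$, we have $\langle\Theta(se_i),e_i\rangle\ge s\ell_i$ for $s>0$. Therefore
$$H(v):=G(v)-\ell_1v_1^2-\ell_2v_2^2$$
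is nonnegative on both positive half-axes, and $\Delta H\le-\eta$.

With $\zeta=v_1+iv_2$, define on the first quadrant
$$w(v):=-\frac1\pi\,\Im(\zeta^2\log\zeta)-\frac{v_2^2}2.$$
This function vanishes on both half-axes and satisfies $\Delta w=-1$. So $H-\eta w+Av_1v_2$ is superharmonic for every constant $A$. On the unit quarter circle, $H-\eta w$ is Lipschitz and nonnegative at the endpoints. Hence, for large $A$, the function $H-\eta w+Av_1v_2$ is nonnegative on the boundary of the unit quarter disc, and therefore inside it. On the diagonal this gives
$$\frac{H(v)}{|v|^2}\ge\frac\eta\pi\log\frac1{|v|}-C,$$
which contradicts $H(v)=O(|v|^2)$. So $\ell_1+\ell_2\le2\beta$, which is (13). □

## 5 Sharpness

### 5.1 The Number of Brownian Motions

**Proposition 5.1** *For each $n\ge2$ there are a constant drift, a Lipschitz diffusion and a viable closed set for which (12) fails at some proximal normal. For each $n\ge3$, the same is true of (13).*

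**Proof —** Since zero columns can be appended to $\sigma$, it suffices to treat $n=2$ and $n=3$ respectively.

Let $f:\mathbf R^n\to\mathbf R$ have a Lipschitz gradient, with $f(0)=0$, $f'(0)=0$ and $\Delta f\le2\beta$ almost everywhere. Let $K\subset\mathbf R^{n+1}$ be its epigraph, and set
$$\gamma:=(0,\beta),\qquad\sigma^i(v,y):=(e_i,\partial_if(v)).$$
Itô's formula, applied to mollifications of $f$, shows that $y-f(v)$ is nondecreasing along solutions. So $K$ is viable. At $x=0$, the vector $p=(0,-1)$ is a proximal normal, $\langle p,\gamma\rangle=-\beta$, and $\Theta_h(v)=f'(hv)/h$.

For $n=2$, take
$$f(v):=(v_1^2-v_2^2)\sin\big(\tfrac14\log|v|\big).$$
Its second derivatives are bounded and $|\Delta f|\le17/16$, so $\beta=1$ is admissible. We have
$$\langle\Theta_h(e_1),e_1\rangle=-\langle\Theta_h(e_2),e_2\rangle=2\sin(\tfrac14\log h)+\tfrac14\cos(\tfrac14\log h).$$
By Lemma 4.3, both contingent curvatures are at least $2$. The left side of (12) is thus at least $1$.

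For $n=3$, put $t:=v_3/|v|$, $s:=1-t^2$ and $\delta:=e^{-9}$, and take
$$f(v):=-\frac{3v_3^2-|v|^2}{2}\,\log(s+\delta).$$
This function is homogeneous of degree two and smooth away from $0$, so its gradient is Lipschitz. Its polynomial factor is harmonic, and a computation in spherical coordinates gives
$$\Delta f=\frac{3t^2-1}2\left(\frac{2s}{s+\delta}-\frac{4t^2\delta}{(s+\delta)^2}\right)+\frac{12t^2s}{s+\delta}.$$
The term with $\delta$ in the numerator contributes positively only if $t^2<1/3$, and it is then at most $3\delta/2$. Hence $\Delta f\le16$, and $\beta=8$ is admissible.

By homogeneity, $\langle\Theta_h(e_i),e_i\rangle=2f(e_i)$ for all $h$. Since $f(e_1)=f(e_2)>0$ and $f(e_3)=9$, the left side of (13) exceeds $1$. □

In the second example we also have $\kappa_K(0,p)(\sigma^i(0))=2f(e_i)$. So the Gaussian mean in condition 2 of Theorem 3.1 cannot be replaced by the sum over the columns of $\sigma$.

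### 5.2 The Lipschitz Threshold

**Proposition 5.2** *Let $\omega$ be a concave modulus of continuity with $\omega(r)/r\to\infty$ as $r\to0+$. There are a closed set $K\subset\mathbf R^2$ and bounded coefficients $\gamma,\sigma$ on $K$, with $n=1$ and modulus of continuity $C\omega$, such that:*

1. *$K$ is viable for the drift $\gamma$, but not for the drift $\gamma-(0,1)$;*

2. *for every $x\in K$ and every nonzero $p\in N_K(x)$,*
$$\mathrm{Curv}^\sharp_K(x,p)(\sigma(x))=+\infty,\qquad\mathrm{Curv}^\flat_K(x,p)(\sigma(x))=-\infty.$$

*Thus (12) fails at every nonzero normal for a viable system, while (T) and (13) hold everywhere for a nonviable one.*

**Proof —** Let $\lambda_k:=\lceil k/3\rceil$. Choose $\varepsilon_k\in(0,1]$ with $\varepsilon_{k+1}\le\varepsilon_k/8$ and $\lambda_k^2\varepsilon_k\le\omega(\varepsilon_k)$. For each sequence $\alpha=(\alpha_k)_{k\ge1}$ of zeros and ones, set
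$$f_\alpha(s):=\sum_{k\ge1}\alpha_k\varepsilon_k\big(2+\sin(\lambda_ks+2\pi k/3)\big).$$
The first three derivatives of these functions are uniformly bounded. Let $K$ be the union of their graphs. It is closed, by compactness of the set of sequences.

Suppose that $\alpha$ and $\alpha'$ first differ at the index $k$, with $\alpha_k=1$. Then
$$f_\alpha-f_{\alpha'}\ge\varepsilon_k/2,\qquad|f_\alpha'-f_{\alpha'}'|,\ |f_\alpha''-f_{\alpha'}''|\le2\lambda_k^2\varepsilon_k\le2\omega(\varepsilon_k).\tag{17}$$
So the graphs are disjoint, and these two are at distance at least $\varepsilon_k/C$. Consequently the formulas
$$\sigma(s,f_\alpha(s)):=(1,f_\alpha'(s)),\qquad\gamma(s,f_\alpha(s)):=(0,\tfrac12f_\alpha''(s))$$
define bounded maps on $K$ with modulus $C\omega$.

The process $(s+W_t,f_\alpha(s+W_t))$ solves (1), so $K$ is viable. Now $K$ lies in the upper half-plane, and $\gamma$ vanishes on the horizontal axis. So the drift $\gamma-(0,1)$ violates condition 2 of Theorem 3.1 at $x=0$, $p=(0,-1)$. This proves 1.

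Let $x=(s,f_\alpha(s))$. Every normal at $x$ is a multiple of $(f_\alpha'(s),-1)$. If $\alpha$ has infinitely many zeros, other graphs accumulate at $x$ from above. If it has infinitely many ones, they accumulate from below. Nonzero normals therefore exist only when $\alpha$ is eventually constant.

Suppose that $\alpha$ is eventually $0$. By (17) there is a gap below its graph, so $N_K(x)$ is the half-line generated by $p:=(f'_\alpha(s),-1)$.

Fix $R\ne0$. Each frequency $\lambda_k$ occurs with three equally spaced phases. So there are infinitely many $k$ for which $c_k:=\cos(\lambda_ks+2\pi k/3)$ has the sign of $R$ and $|c_k|\ge1/2$. For these $k$, put $h_k:=\lambda_k\varepsilon_kc_k/R>0$. Then $\varepsilon_k=o(h_k)$ and $\lambda_kh_k\to0$.

For large $k$, let $\alpha^k$ be obtained from $\alpha$ by changing its $k$-th term to $1$. This sequence is again eventually $0$, and
$$f_{\alpha^k}(s+h_k)=f_\alpha(s)+h_kf_\alpha'(s)+o(h_k),$$
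$$f'_{\alpha^k}(s+h_k)=f'_\alpha(s)+h_k\big(f''_\alpha(s)+R\big)+o(h_k).$$
Hence $q:=(f_\alpha''(s)+R,0)$ belongs to $DN_K(x,p)(\sigma(x))$, and $\langle q,\sigma(x)\rangle=f''_\alpha(s)+R$. Since $R\neq 0$ is arbitrary, 2 holds at $x$.

If $\alpha$ is eventually $1$, the same argument applies with $p=(-f_\alpha'(s),1)$, changing the $k$-th term to $0$. Finally, (13) holds for $p=0$, because $0\in DN_K(x,0)(\sigma(x))$. □

In this example $\sigma\sigma^*$ also has modulus $C\omega$. The Lipschitz assumption of Theorem 4.1 therefore cannot be relaxed to any such modulus, whereas Theorem 3.1 applies to both systems.
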